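# Beyond Normal Programs: Classifying Propositional ASP(Q) by Quantifier Prefix and Rule Arities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answer Set Programming with Quantifiers, ASP(Q), lets a program quantify over the answer sets of its subprograms. Amendola, Ricca and Truszczynski showed that coherence of propositional ASP(Q) programs is PSPACE-complete, and that $n$ alternating quantifiers over normal programs give level $n$ of the Polynomial Hierarchy. We extend these results to a complete classification. Fix any quantifier prefix and, separately for each subprogram and for the final stratified check, any downward closed set of rule arities. Fix also which subprograms may use weak constraints, with unit or arbitrary weights. We prove that coherence in the resulting propositional fragment is in P or is complete for one of $\Sigma_k^P$, $\Pi_k^P$, $\Theta_2^P$, $\Delta_2^P$, $\Theta_3^P$, $\Delta_3^P$, and we give an explicit rule that determines the class. We also classify the fragments with prefixes of unbounded length over finitely many kinds of subprograms. One consequence is the exact complexity of ASP(Q) with weak constraints for every number of quantifiers.

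**Keywords:** ASP, Quantified Logics, Polynomial Hierarchy, Complexity Classification

## 1 Introduction

Answer Set Programming (ASP) represents the solutions of a problem by the stable models of a logic program (Gelfond and Lifschitz 1991). Its extension ASP(Q) places existential and universal quantifiers over the answer sets of a sequence of programs (Amendola et al. 2019). The central result on ASP(Q) concerns the propositional coherence problem. This problem is PSPACE-complete in general, and complete for level $n$ of the Polynomial Hierarchy (PH) when there are $n$ alternating quantifiers over *normal* programs.

For other subprograms, counting quantifiers does not give the complexity. With weak constraints in normal subprograms, Mazzotta et al. (2024) placed the problem between levels $n$ and $n+1$, and Cuteri et al. (2026) closed this gap for $n=2$. For a single program without weak constraints, Truszczynski (2011) determined the effect of restricting *rule arities*, that is, the numbers of head atoms, positive body atoms and negated body atoms.

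The goal of this paper is to settle these questions together for propositional programs. A fragment is given by a prefix, by a downward closed set of arities for each component, and by the kind of weak constraints each quantified component may use. The bodies of weak constraints are unrestricted. We use the original semantics of ASP(Q), in which an atom of one component may occur in the heads of later ones. Theorem 1 shows that every such fragment is in P or is complete for a class that can be read off in one pass from right to left. We do not subdivide the cases in P.

We then derive three consequences.

- With prefixes of unbounded length over finitely many kinds of components, coherence is in P, is complete for one of the first three levels of the PH, or is PSPACE-complete (Theorem 2).
- With $n\ge2$ alternating quantifiers and an unrestricted final check, normal subprograms give exactly level $n$ and disjunctive ones give exactly level $n+1$, with or without weak constraints. Corollary 1 gives a closed formula for all prefixes and all mixtures.
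- Facts and rules $a\vee b$ alone, with an empty final check, give exactly level $n-2$ for $n\geq3$ alternating quantifiers ending in an existential one (Corollary 2).

The last part of the paper compares these results with earlier classifications and identifies the techniques we borrow.

## 2 Formal Framework

We first recall ASP and ASP(Q), and then define the fragments. All programs are propositional. Completeness refers to polynomial-time many-one reductions. We write $\Sigma_0^P=\Pi_0^P=\mathrm P$. The classes $\Delta_{k+1}^P$ and $\Theta_{k+1}^P$ allow polynomial time with, respectively, polynomially and logarithmically many queries to a $\Sigma_k^P$ oracle.

### 2.1 Answer Set Programming

A program is a finite set of rules
$$a_1\vee\dots\vee a_h\leftarrow b_1,\dots,b_p,\ \mathit{not}\ c_1,\dots,\mathit{not}\ c_q\qquad(h+p+q>0).$$
The *arity* of this rule is $[h,p,q]$. The rule is *proper* if $h\ge1$, a *constraint* if $h=0$, *normal* if $h\le1$, and *positive* if $q=0$. A set $M$ is an *answer set* of $P$ if it is a minimal model of the reduct $P^M$. The reduct drops each rule with a negated atom in $M$, and then drops all negative literals. A normal program is *stratified* if no dependency cycle passes through negation.

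We identify positive rules with clauses. A *negative $d$-CNF* is a conjunction of clauses with at most $d$ literals each, all negative. We use two standard facts.

**(M)** A positive program $R$ has an answer set satisfying a negative CNF $N$ iff $R\cup N$ is satisfiable. Indeed, every model of $R$ contains a minimal one, and $N$ is preserved under subsets.

**(R)** A partial assignment has no extension to a model of a clause set $T$ iff it falsifies a clause derivable from $T$ by resolution.

Following Truszczynski (2011), a *class* is a set of arities closed under lowering entries, where a positive first entry is never lowered to $0$ and $[0,0,0]$ is omitted. We write $\langle\cdots\rangle$ for the class generated by a list of arities, with $\ast$ ranging over the positive integers. Every class has a finite description of this form (Truszczynski 2011, Theorem 3). We need the Krom, implicative hitting set and dual Horn classes:
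$$\mathrm{Krom}=\langle[2,0,0],[1,1,0],[0,2,0]\rangle,$$
$$\mathrm{IHS}=\langle[\ast,0,0],[1,1,0],[0,1,0]\rangle,\qquad \mathrm{DH}=\langle[\ast,1,0],[0,1,0]\rangle .$$
For each of them, satisfiability and entailment of clauses are in P. A class is *positive* if all its arities are, and *full* if it contains both $[2,0,0]$ and $[1,2,0]$.

A *weak constraint* $\leftarrow_w B$ charges a weight, at some priority level, when the conjunction of literals $B$ is true (Buccafurri et al. 2000). Weak constraints carry labels, so the same body can be charged several times. Levels can be folded into one integer *cost*, computable in polynomial time. An answer set of least cost is *optimal*. We distinguish three *modes*:

- *plain*: no weak constraints;
- *unit*: one level, and all weights equal to $1$;
- *weighted*: arbitrary levels, and weights written in binary.

### 2.2 Answer Set Programming with Quantifiers

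An ASP(Q) program has the form
$$\Box_1P_1\cdots\Box_nP_n:C,$$
where each $\Box_i$ is $\exists$ or $\forall$ (we omit the usual superscript $st$), each $P_i$ is a program, possibly with weak constraints, and $C$ is a stratified normal program.

We state the semantics of Amendola et al. (2019) and Mazzotta et al. (2024) as a game. Put $P_{n+1}=C$ and $\Box_{n+1}=\exists$. Player $\Box_i$ *owns* position $i$. The atoms of $P_1,\dots,P_{i-1}$ are *old* at position $i$, and the other atoms of $P_i$ are *new*. A *state* is a truth assignment $\alpha$ to the old atoms. Let $\mathit{fix}(\alpha)$ contain the fact $a$ for each true atom $a$, and the constraint $\leftarrow a$ for each false one.

A *move* at position $i$ is an optimal answer set of $P_i\cup\mathit{fix}(\alpha)$, and it becomes the next state. A player without a move is *stuck* and loses. If nobody gets stuck, $\exists$ wins. The program is *coherent* iff $\exists$ has a winning strategy.

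Let $P|_\alpha$ result from $P$ by deleting the rules already satisfied by $\alpha$, and deleting the old atoms from the remaining rules. An empty rule is unsatisfiable. Every model of $\mathit{fix}(\alpha)$ agrees with $\alpha$. Hence the answer sets of $P\cup\mathit{fix}(\alpha)$ are exactly the extensions of $\alpha$ by answer sets of $P|_\alpha$.

**Example 1.** Consider $\exists\{a\vee b\}\ \forall\{c\vee d\}\ \exists\{a\vee c\}:\emptyset$. If $\exists$ chooses $b$, then $\forall$ chooses $d$. Now $a$ and $c$ are old and false, so $\exists$ is stuck at position 3. Choosing $a$ wins, so the program is coherent.

### 2.3 Fragments

A *type* is a triple $(\Box,\Gamma,\mu)$ of a quantifier, a class and a mode. It is *branching* if $\Gamma$ contains $[2,0,0]$ or $[1,0,1]$. Otherwise all proper rules are definite and there is at most one answer set, so we require non-branching types to be plain.

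A *profile* $\sigma$ consists of types $(\Box_i,\Gamma_i,\mu_i)$ for $i=1,\dots,n$, and a class $\Gamma_C$ of normal arities. The problem $\mathrm{Coherence}(\sigma)$ asks whether a given program is coherent, where the prefix is $\Box_1\cdots\Box_n$, each $P_i$ has arities in $\Gamma_i$ and weak constraints as allowed by $\mu_i$, and $C$ has arities in $\Gamma_C$. The position of $C$ always counts as existential, plain and non-branching.

Positions with an empty class do not affect the game. Once they are deleted, neither do universal positions at the end. We delete both kinds and number the remaining positions $1,\dots,\ell$. Thus all $\Gamma_i$ are nonempty, and position $\ell$, if it exists, is existential. Put $\delta_i=1$ if $\Gamma_i$ is full, and $\delta_i=0$ otherwise.

**Lemma 1.** *A non-branching position has at most one move, computable in polynomial time. At any position $i$, recognizing the answer sets of $P_i\cup\mathit{fix}(\alpha)$ is in $\Pi^P_{\delta_i}$.*

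*Proof.* In the first case the proper rules form a stratified normal program. Recognition is always in coNP. If $\Gamma_i$ is not full, the proper rules of a reduct are all Horn or all dual Horn. Minimality of a model $M$ then reduces to $|M|$ tractable satisfiability tests, as in Truszczynski (2011, Lemma 2). ∎

## 3 Complexity issues

### 3.1 The classification

The contribution of a quantifier depends on its own class, and also on what later components can test about the chosen answer set. The following definitions describe the cases in which they can test little.

Let $i$ be a branching position. Its *tail* consists of the positions $j>i$. Such a position, and its class, is *allied* if $\Box_j=\Box_i$, and *adverse* otherwise.

The tail is *antitone* if both of the following hold:

- every allied class is contained in $\langle[0,\ast,0]\rangle$;
- every adverse class is contained in $\langle[1,0,0],[0,0,\ast]\rangle$, except that an adverse $\Gamma_\ell$ may instead be contained in $\langle[\ast,0,0]\rangle$.

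For $d\in\{1,2\}$, the tail is *$d$-flat* if every allied class is contained in $\langle[0,d,0]\rangle$ and every adverse position $j$ satisfies:

- **(F1)** $\Gamma_j$ contains none of $[1,0,1]$, $[1,2,0]$, $[2,1,0]$;
- **(F2)** $\langle[0,\ast,0]\rangle\not\subseteq\Gamma_j$;
- **(F3)** $\langle[\ast,0,0],[1,1,0]\rangle\not\subseteq\Gamma_j$;
- **(F4)** if $[2,0,0]\in\Gamma_j$, then no position after $j$ is allied with $i$.

An empty tail is antitone, 1-flat and 2-flat. Position $i$ is *easy* if one of the following holds:

- **(E1)** $\Gamma_i\subseteq\mathrm{Krom}$ and the tail is 2-flat;
- **(E2)** $\Gamma_i\subseteq\mathrm{IHS}$ and the tail is 1-flat;
- **(E3)** $\Gamma_i\subseteq\mathrm{DH}$ and the tail is 1-flat and antitone.

The *base complexity* $B_i$ of an existential branching position is given by the first applicable line below. For a universal position, replace $\Sigma$ by $\Pi$.

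- **(B1)** If $i<\ell$ and $\mu_i$ is not plain, then $B_i=\Theta^P_{2+\delta_i}$ in unit mode and $B_i=\Delta^P_{2+\delta_i}$ in weighted mode.
- **(B2)** If $\Gamma_i$ is full, and either $\Gamma_i$ is not positive or the tail is not antitone, then $B_i=\Sigma_2^P$.
- **(B3)** If $i$ is easy, then $B_i=\mathrm P$.
- **(B4)** Otherwise, $B_i=\Sigma_1^P$.

Treating names of complexity classes as formal symbols, define
$$\exists\,\mathrm P=\mathrm P,\qquad \exists\,\Sigma_k^P=\exists\,\Theta_k^P=\exists\,\Delta_k^P=\Sigma_k^P,\qquad \exists\,\Pi_k^P=\Sigma_{k+1}^P\qquad(k\geq1).$$
Define $\forall$ by exchanging $\Sigma$ and $\Pi$. Finally, put $K_{\ell+1}=\mathrm P$ and
$$K_i=\begin{cases}\max\{B_i,\ \Box_iK_{i+1}\}&\text{if $i$ is branching,}\\ K_{i+1}&\text{otherwise.}\end{cases}\tag{1}$$
For existential $i$, the maximum is taken in the chain
$$\mathrm P<\Sigma_1^P<\Theta_2^P<\Delta_2^P<\Sigma_2^P<\Theta_3^P<\Delta_3^P<\Sigma_3^P<\Sigma_4^P<\cdots.$$
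For universal $i$, it is taken in the same chain with $\Pi$ in place of $\Sigma$.

One family of profiles needs separate treatment, because its last component can never fail. A profile is *degenerate* if $\ell=0$, or if all of the following hold:

- $\Gamma_\ell\subseteq\langle[\ast,\ast,0]\rangle$;
- $\Gamma_j\subseteq\langle[1,0,0],[0,0,\ast]\rangle$ for all $j<\ell$;
- there are no $j\le k<\ell$ with $[1,0,0]\in\Gamma_j$ and $[0,0,2]\in\Gamma_k$.

**Theorem 1.** *Let $\sigma$ be any profile of propositional ASP(Q) programs. If $\sigma$ is degenerate or $K_1=\mathrm P$, then $\mathrm{Coherence}(\sigma)$ is in P. Otherwise, it is $K_1$-complete.*

**Example 2.** For plain programs $\forall P_1:C$, the theorem gives the following table. The tail is flat and antitone in the first row, only flat in the second, and neither in the third.

| $\Gamma_C$ | $\Gamma_1=\mathrm{IHS}$ | $\Gamma_1=\mathrm{DH}$ | $\Gamma_1=\langle[\ast,\ast,0]\rangle$ |
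|---|---|---|---|
| $\langle[0,0,\ast]\rangle$ | P | P | coNP |
| $\langle[0,m,0]\rangle$, fixed $m\ge1$ | P | coNP | $\Pi_2^P$ |
| $\langle[0,\ast,0]\rangle$ | coNP | coNP | $\Pi_2^P$ |

### 3.2 Membership

Throughout, the profile is fixed and $i$ denotes a branching position unless stated otherwise.

**Lemma 2.** *Suppose the tail of $i$ is antitone. The set of states before position $i+1$ from which the owner of $i$ wins is decidable in polynomial time, and is closed under making atoms false.*

*Proof.* A last position with class in $\langle[\ast,0,0]\rangle$ is stuck iff one of its rules consists of false old atoms. At any other position of the tail, a new atom is true iff it is a fact, whatever the state. An allied position is stuck iff all atoms of one of its constraints are true. An adverse position is stuck iff all atoms of one of its rules are false. These conditions can be checked in polynomial time, and making atoms false can only help the owner of $i$. ∎

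The next lemma eliminates all quantifiers of a flat tail.

**Lemma 3.** *Suppose the tail of $i$ is $d$-flat and $K_{i+1}=\mathrm P$. Let $U$ be the set of new atoms of $P_i$. There is a constant $m$ such that, from the programs and a state $\alpha$ before $i$, one can compute in polynomial time a list of pairs $(A,N)$ with these properties:*

1. *$A\subseteq U$, $|A|\le m$, and $N$ is a negative $d$-CNF over $U$;*
2. *the owner of $i$ wins from the extension of $\alpha$ by $M\subseteq U$ iff $A\subseteq M$ and $M\models N$ for some listed pair;*
3. *if the tail is also antitone, every $A$ is empty.*

*Proof.* By (F1) and (F2), some constant $m\geq2$ bounds the positive body sizes of all rules in the tail. Let $j$ be the first branching position after $i$, or $j=\ell+1$ if there is none.

*Positions $k$ with $i<k<j$.* Here every proper rule is a fact or has the form $a\leftarrow b$. We assign to each atom an expression $\mathrm{val}(a)$, which is a truth constant or a disjunction of atoms of $U$.

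Atoms assigned by $\alpha$ get their value, and $\mathrm{val}(a)=a$ for $a\in U$. For an atom $a$ that is new at $k$, consider the rules of $P_k$ with new heads. If they derive $a$ from a fact, put $\mathrm{val}(a)=\mathit{true}$. Otherwise, $\mathrm{val}(a)$ is the disjunction of $\mathrm{val}(b)$ over all old atoms $b$ from which they derive $a$. These expressions are computable by graph reachability.

By induction on $k$, the only candidate move at $k$ gives the new atoms these values. Position $k$ is stuck iff the values violate a rule of $P_k$. Let $V_k$ be this condition. A rule is violated iff its positive body atoms are true and its head atoms and negated body atoms are false. Substituting $\mathrm{val}$ and distributing gives at most $(|U|+1)^m$ terms per rule.

Thus $V_k$ is a DNF of polynomial size with at most $m$ positive literals per term. If $k$ is allied, then $\neg V_k$ is a negative $d$-CNF.

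*Position $j$.* Let $V_j$ be the condition that the owner of $i$ wins once play reaches $j$. If $j=\ell+1$, this is a truth constant.

Otherwise $j$ is adverse, since allied classes have no proper rules. By (F1) we have $[2,0,0]\in\Gamma_j$. By (F4), positions $j,\dots,\ell$ have the same owner, who must be $\exists$. Since $K_{i+1}=\mathrm P$, we have $B_j=\mathrm P$. So $j$ is easy, and either $j$ is plain or $j=\ell$. In particular, $P_j$ is positive, its costs are irrelevant, and all later programs consist of positive constraints.

Let $T$ be the set of rules of $P_j,\dots,P_\ell$. Atoms that are new after $j$ occur only negatively in $T$. By (M), the owner of $i$ wins from $j$ iff the state has no extension to a model of $T$. Since $j$ is easy and $[2,1,0]\notin\Gamma_j$, the set $T$ is Krom or IHS. There are two cases.

- The head sizes in $\Gamma_j$ are bounded. Then all resolvents have bounded length and at most two negative literals. So the resolution closure is computable in polynomial time. By (R), $V_j$ says that one of its clauses over old atoms is false.
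- The head sizes are unbounded. By (F3), $T$ consists of clauses without negative literals and of negative unit clauses. Call $a$ *forbidden* if $\neg a\in T$. Then $V_j$ says that a forbidden old atom is true, or that in some clause of the first kind all non-forbidden atoms are old and false.

In both cases, substituting $\mathrm{val}$ makes $V_j$ a DNF of polynomial size with at most two positive literals per term.

*The list.* The owner of $i$ wins iff there is a $k$, either adverse with $k<j$ or equal to $j$, such that $V_k$ holds and $\neg V_{k'}$ holds for all allied $k'$ with $i<k'<k$. Each term of such a $V_k$ gives one pair. Its positive literals form $A$. Its negative literals, together with the formulas $\neg V_{k'}$, form $N$.

In an antitone tail no adverse rule has a positive body atom, so these terms have no positive literals. ∎

**Lemma 4.** *Fix $m$. Let $T$ be a positive program, possibly containing the empty rule, let $A$ be a set of at most $m$ atoms, and let $N$ be a negative $d$-CNF. One can decide in polynomial time whether $T$ has a minimal model that contains $A$ and satisfies $N$ in each of these cases: (a) $T$ is Krom and $d=2$; (b) $T$ is IHS and $d=1$; (c) $T$ is DH, $d=1$ and $A=\emptyset$.*

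*Proof.* Case (c) follows from (M). For the other cases, write $\neg F=\{\neg b\mid b\in F\}$, and call a set $F$ of atoms a *reason* for $a$ if $T\cup\neg F\models a$. We compute in polynomial time a family $\mathcal R_a$ of reasons for $a$ such that every minimal model $M$ containing $a$ is disjoint from some member.

In case (a), take all reasons of size at most one. By minimality of $M$, no model of $T$ makes $a$ and all atoms outside $M$ false. By (R), this partial assignment falsifies a derivable clause, which has length at most two. The clause contains $a$ because $M$ satisfies it. Its remaining atoms form the required reason.

In case (b), for each clause $c\in T$ without negative literals, take
$$F_c=\{b\in c\mid T\not\models b\to a\}.$$
This is a reason for $a$. The set $M'=M\setminus\{b\mid T\models b\to a\}$ is a proper subset of $M$. It satisfies all implications and negative unit clauses of $T$. By minimality it violates a clause $c$ without negative literals, and then $F_c\cap M=\emptyset$.

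The desired model exists iff
$$T\cup N\cup\bigcup_{a\in A}\neg F_a$$
is satisfiable for some choice of $F_a\in\mathcal R_a$. Necessity was just shown. For sufficiency, (M) gives a minimal model of $T$ that satisfies $N$ and avoids every $F_a$, and so contains $A$. There are polynomially many choices, and each gives a Krom or dual Horn formula. ∎

*Proof of Theorem 1.* (Membership) First let $\sigma$ be degenerate, with $\ell\geq1$. All positions before $\ell$ are non-branching. Suppose a move at some $k<\ell$ makes a new atom false. That atom occurs in a satisfied constraint whose literals are all negated. So the constraint also contains a true atom, which is a fact at some $j\le k$. This is excluded by the definition.

Hence all old atoms are true if play reaches $\ell$. Then $P_\ell|_\alpha$ consists of positive proper rules and has an answer set. It therefore suffices to simulate the first $\ell-1$ positions.

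For an arbitrary profile, let $W_i$ be the problem of deciding, given the programs and a state before $i$, whether $\exists$ wins. We prove $W_i\in K_i$ by downward induction. The problem $W_{\ell+1}$ is trivial, and Lemma 1 handles non-branching positions.

Let $i$ be branching and existential. The universal case is the same argument applied to the complementary problems. Write $\delta=\delta_i$ and $\exists K_{i+1}=\Sigma_k^P$ with $k\ge0$, so that $W_{i+1}\in\Sigma_k^P$. By Lemma 1, the query

> Is there an answer set of cost at most $v$ from which $\exists$ wins?

belongs to $\Sigma^P_{\max(k,\delta+1)}$.

In case (B1), use a $\Sigma_{\delta+1}^P$ oracle to check that an answer set exists and to find the least cost $v$ by binary search. In unit mode this takes logarithmically many queries. Then ask the query above. If $k\le\delta+1$, this shows $W_i\in B_i$. If $k\ge\delta+2$, a $\Sigma_k^P$ machine can carry out the search itself, so $W_i\in\Sigma_k^P$.

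In the other cases costs are irrelevant, because $i$ is plain or last. So $W_i\in\Sigma^P_{\max(k,\delta+1)}$. This proves the claim except in two situations.

- The class $\Gamma_i$ is full and (B4) applies. Then $\Gamma_i$ is positive and the tail is antitone. By Lemma 2, a winning minimal model of $P_i|_\alpha$ exists iff a winning model exists, and this is an NP question.
- Case (B3) applies and $K_{i+1}=\mathrm P$. Compute the list of Lemma 3 and apply Lemma 4 to $T=P_i|_\alpha$ and each pair. Cases (E1)–(E3) match cases (a)–(c). Hence $W_i\in\mathrm P$.

Since $W_1$ is the coherence problem, membership follows. ∎

### 3.3 Hardness

Let $\sigma$ be non-degenerate. Auxiliary atoms below are always fresh, and programs that are not specified are empty.

**Constants.** A branching position can make an atom $t$ true and an atom $f$ false, using $\{t;\ t\vee f\}$ or $\{t\leftarrow\mathit{not}\ f\}$. We include these rules at the position $i$ under consideration.

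If $\Gamma_\ell\subseteq\langle[\ast,\ast,0]\rangle$, we also need an atom $f_0$ that is false before position $\ell$. By non-degeneracy, one of the following is available:

- an earlier branching position, which we use as above;
- the rule $\leftarrow f_0$ or the rule $f_0\leftarrow f_0$ at an earlier position;
- a fact $t_0$ at $j$ and the constraint $\leftarrow\mathit{not}\ t_0,\mathit{not}\ f_0$ at $k$, where $j\le k<\ell$.

We add these rules to every instance constructed. They have no other effect on the game.

**Ending the game.** For any $j\ge i$, we can arrange that the owner of $j$ wins as soon as a move is made at $j$. If $j$ is existential, leave the later programs empty. If $j$ is universal, then $j<\ell$, and we make position $\ell$ stuck with one of the rules $f$, $\ \leftarrow t$, $\ \leftarrow\mathit{not}\ f$. Every nonempty class allows one of them.

**Tests.** Consider formulas over the atoms that are old at $i+1$, other than the constants. The tail *tests* a family of such formulas if, for each member $g$, we can construct $P_{i+1},\dots,P_\ell$ in polynomial time so that, after moving, the owner of $i$ wins iff $g$ holds. We use four families:

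- Pos: single atoms $a$;
- Neg: single literals $\neg a$;
- And: conjunctions $a_1\wedge\dots\wedge a_r$;
- $\mathrm{Cnf}_d$: negative $d$-CNFs $c_1\wedge\dots\wedge c_r$ with nonempty clauses.

Empty conjunctions are tested by ending the game at $i$, so we assume $r\geq1$.

**Lemma 5.** *Let $i<\ell$ be branching.*

1. *The tail tests Pos or Neg. If it is antitone, it tests Neg.*
2. *If it is not antitone, it tests Pos.*
3. *If it is not $d$-flat, where $d\in\{1,2\}$, it tests And or $\mathrm{Cnf}_{d+1}$.*

*Proof.* Each row below gives a program for a position $j>i$, at which we end the game. The index $s$ ranges over $1,\dots,r$. In the allied rows a move exists iff the formula holds. In the adverse rows a move exists iff it fails.

| Row | $j$ | $\Gamma_j$ includes | $P_j$ | Tests |
|---|---|---|---|---|
| 1 | allied | $[1,0,0]$ or $[0,0,1]$ | the facts $a_s$, or the rules $\leftarrow\mathit{not}\ a_s$ | And |
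| 2 | allied | $[0,d,0]$, any $d\geq1$ | the clauses $c_s$ as constraints | $\mathrm{Cnf}_d$ |
| 3 | adverse | $[1,0,0]$ or $[0,0,1]$ | $a$, or $\leftarrow\mathit{not}\ a$ | Neg |
| 4 | adverse | $[0,1,0]$ or $[1,1,0]$ | $\leftarrow a$, or $f\leftarrow a$ | Pos |
| 5 | adverse | $[1,0,1]$ | $z\leftarrow\mathit{not}\ a_s$; $\ f\leftarrow\mathit{not}\ z$ | And |
| 6 | adverse | $[1,2,0]$ | $z_0$; $\ z_s\leftarrow z_{s-1},a_s$; $\ f\leftarrow z_r$ | And |
| 7 | adverse | $[2,1,0]$ | $D$; $\ y_0$; $\ z_s\vee y_s\leftarrow y_{s-1}$; $\ f\leftarrow y_r$ | $\mathrm{Cnf}_3$ |
| 8 | adverse | $\langle[0,\ast,0]\rangle$ | $\leftarrow a_1,\dots,a_r$ | And |
| 9 | adverse | $\langle[\ast,0,0],[1,1,0]\rangle$ | $D$; $\ z_1\vee\dots\vee z_r$ | $\mathrm{Cnf}_3$ |

Here $D=\{a\leftarrow z_s\mid\neg a\in c_s\}$. It allows $z_s$ to be true exactly when $c_s$ is false. The other rules of rows 7 and 9 can be satisfied exactly when some $z_s$ is true. The remaining rows are stratified and can be evaluated directly.

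(1) One of rows 1–4 applies to every nonempty class. In an antitone tail, row 2 or row 3 applies.

(2) An allied class that violates the definition falls under row 1. An adverse class $\Gamma_j$ that violates it falls under row 4 or row 5, or else contains $[2,0,0]$ and has $j<\ell$ or $[0,0,1]\in\Gamma_j$.

In this last case, the rule $z\vee a$ at $j$ has a unique move, in which $z$ is the negation of $a$. If $[0,0,1]\in\Gamma_j$, add $\leftarrow\mathit{not}\ z$ and end the game at $j$. Then $j$ is stuck iff $a$ holds. If $j<\ell$, use one of rows 1–4 at $j+1$ to test either $a$ or $\neg z$.

(3) An allied class not contained in $\langle[0,d,0]\rangle$ falls under row 1, or under row 2 with $d+1$. Failures of (F1), (F2) and (F3) fall under rows 5–9.

If (F4) fails, an adverse $j$ with $[2,0,0]\in\Gamma_j$ is followed by an allied $k$. Unless row 1 applies to $k$, we have $[0,1,0]\in\Gamma_k$. Put the rules $z\vee a_s$ at $j$. Their unique move makes $z$ false iff all $a_s$ are true. Put $\leftarrow z$ at $k$ and end the game there. This tests And. ∎

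**Inputs.** For each variable $x$ we use two atoms $x,\bar x$, which represent its two literals. We write $\bar\lambda$ for the complement of a literal $\lambda$. An assignment $u$ is *encoded* by making true exactly the atoms of its true literals. For a set $Y$ of variables, each branching position allows one of the programs
$$\{y\vee\bar y\mid y\in Y\},\qquad\{y\leftarrow\mathit{not}\ \bar y;\ \bar y\leftarrow\mathit{not}\ y\mid y\in Y\}.$$
We call it $G(Y)$, and call the first version $G^\vee(Y)$. Its answer sets are the encodings of the assignments to $Y$.

Position $i$ *expresses* a complexity class $K$ if the following holds for every language $L\in K$ of pairs $(w,u)$. Given $w$ and a list $X$ of variables, one can construct $P_i,\dots,P_\ell$ of the prescribed types in polynomial time, so that for every assignment $u$ to $X$, player $\exists$ wins from the state encoding $u$ iff $(w,u)\in L$.

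We use the saturation program of Eiter and Gottlob (1995), with bodies of size at most two. For a 3-DNF $\psi(X,Y,Z)$, let $S(\psi)$ consist of:

- $G^\vee(Y\cup Z)$;
- the rules $z\leftarrow e$ and $\bar z\leftarrow e$, for $z\in Z$;
- the rules $p_E\leftarrow\lambda_1,\lambda_2$ and $e\leftarrow p_E,\lambda_3$, for each term $E=\lambda_1\wedge\lambda_2\wedge\lambda_3$.

**Lemma 6.** *In the state encoding $u$, every answer set of $S(\psi)$ encodes an assignment $v$ to $Y$, and every $v$ occurs. An answer set encoding $v$ contains $e$ iff $\forall Z\,\psi(u,v,Z)$.*

*Proof.* If a model contains both $y$ and $\bar y$ for some $y\in Y$, removing one leaves a model. So minimal models encode assignments to $Y$. Each $v$ is encoded by a model, obtained by making all other new atoms true, and so also by a minimal model inside it.

If $\forall Z\,\psi(u,v,Z)$, every model encoding $v$ contains the literals of some term, and hence contains $e$. Otherwise, take $v$, a falsifying assignment to $Z$, and the atoms $p_E$ they derive. This is a model without $e$. It is properly contained in every model that encodes $v$ and contains $e$. ∎

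**Lemma 7.** *Every branching position $i$ with $B_i\ne\mathrm P$ expresses $B_i$.*

*Proof.* We make the *owner* of $i$ win iff $(w,u)\in L$, where $L$ is in the class that (B1), (B2) or (B4) gives for an existential position. The universal case follows by complementation.

*Case (B2).* Write membership in $L\in\Sigma_2^P$ as $\exists Y\forall Z\,\psi(u,Y,Z)$, with a 3-DNF $\psi$ computed from $w$ and $X$. Use $S(\psi)$ and require $e$. If $\Gamma_i$ is not positive, we do so by adding $\leftarrow\mathit{not}\ e$ or $e\leftarrow\mathit{not}\ e$ and ending the game at $i$. Otherwise the tail is not antitone, and it tests $e$ by Lemma 5.

*Case (B1).* We follow the argument of Krentel (1988). Put $\delta=\delta_i$. Let a polynomial-time machine decide $L$ with exactly $r$ queries to a $\Sigma_{\delta+1}^P$ oracle, where $r$ depends only on $w$ and $|X|$. In unit mode we may assume that the queries are non-adaptive, since a machine asking logarithmically many queries has only polynomially many possible ones.

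A *certificate* consists of answer bits $b_1,\dots,b_r$, an output bit $o$, and a string for each query. It is *valid* if the machine outputs $o$ when given these answers and, whenever $b_s=1$, the $s$-th string witnesses a positive answer to the $s$-th query. Validity is in $\Pi_\delta^P$.

The correct answer sequence $b^\ast$ has a valid certificate. If another valid sequence $b$ first differs from $b^\ast$ at $s$, then the $s$-th queries coincide, so $b_s=0$ and $b_s^\ast=1$. For non-adaptive queries this holds at every index where they differ.

Give $\leftarrow_w\bar b_s$ weight $2^{r-s}$ in weighted mode and weight $1$ in unit mode. Then $b^\ast$ is the unique cheapest valid sequence. Let $\omega$ be one plus the sum of these weights. We charge at least $\omega$ for invalid certificates, as follows. In both cases $Y$ includes the certificate bits.

- If $\delta=0$, compute a 3-CNF $\varphi(X,Y)$ such that a certificate is valid for $u$ iff it extends to a model of $\varphi(u,Y)$. Use $G(Y)$. For each clause $\lambda_1\vee\lambda_2\vee\lambda_3$, add $\leftarrow_w\bar\lambda_1,\bar\lambda_2,\bar\lambda_3$ with weight $\omega$.
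- If $\delta=1$, write validity as $\forall Z\,\psi(u,Y,Z)$. Use $S(\psi)$, and add $\leftarrow_w\mathit{not}\ e$ with weight $\omega$.

In unit mode $\omega=r+1$, and we use $\omega$ copies of weight $1$. Optimal answer sets exist, and each encodes a valid certificate with answers $b^\ast$. So each contains $o$ iff $(w,u)\in L$. By Lemma 5(1), the tail can test $o$ or $\neg\bar o$.

*Case (B4).* Write membership in $L\in\mathrm{NP}$ as satisfiability of $\varphi(u,Y)$, where $\varphi=c_1\wedge\dots\wedge c_r$ is a 3-CNF computed from $w$ and $X$. In the table, rules are included for each clause $c_s=\lambda_1\vee\lambda_2\vee\lambda_3$ and each $\lambda\in c_s$.

| | Program | Requirement |
|---|---|---|
| H1 | $G(Y)$; $\ ok_s\leftarrow\mathit{not}\ \bar\lambda$; $\ ok_s\leftarrow\mathit{not}\ ok_s$ | none |
| H2 | $G^\vee(Y)$; $\ ok_s\vee\bar\lambda$ | $ok_1\wedge\dots\wedge ok_r$ |
| H3 | $G^\vee(Y)$; $\ ok_0$; $\ ok_s\vee\bar\lambda\leftarrow ok_{s-1}$ | $ok_r$ |
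| H4 | $G^\vee(Y)$ | all clauses $\neg\bar\lambda_1\vee\neg\bar\lambda_2\vee\neg\bar\lambda_3$ |
| H5 | $\lambda_1\vee\lambda_2\vee\lambda_3$, or the pair $\lambda_1\vee p_s$; $\ \lambda_2\vee\lambda_3\leftarrow p_s$ | $\neg y\vee\neg\bar y$ for all $y\in Y$ |
| H6 | $G^\vee(Y)$; $\ p_s\leftarrow\bar\lambda_1,\bar\lambda_2$; $\ e\leftarrow p_s,\bar\lambda_3$ | $\neg e$ |

In each row, an answer set meeting the requirement exists iff $\varphi(u,Y)$ is satisfiable. In H1, the last rules force each $ok_s$ to be derived from a true literal of $c_s$. In H4–H6, the program and the requirement are jointly satisfiable iff $\varphi(u,Y)$ is, so (M) applies.

For H2 and H3, a satisfying assignment together with all atoms $ok_s$ is a minimal model. Conversely, suppose a minimal model contains $ok_s$ with $s\geq1$. Removing this atom violates a rule with $ok_s$ in its head. So $\bar\lambda$ is false for some $\lambda\in c_s$, and in H3 the atom $ok_{s-1}$ is true. The requirement therefore gives such a literal in every clause. These literals agree with $u$, and the rules $y\vee\bar y$ make them consistent.

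It remains to show that some row is always available. When a requirement is absent or is written inside $P_i$, we end the game at $i$.

1. If $[1,0,1]\in\Gamma_i$, use H1. From now on $[2,0,0]\in\Gamma_i$.
2. If $\Gamma_i$ contains $[0,0,1]$ or $[0,3,0]$, use H2 or H4 with the requirement written as constraints. From now on $\Gamma_i$ is positive.
3. If $[1,2,0]\in\Gamma_i$, use H6. Since (B2) does not apply, the tail is antitone. If $i<\ell$, it tests $\neg e$. If $i=\ell$, add $\leftarrow e$ when $[0,1,0]\in\Gamma_\ell$. Otherwise $\Gamma_\ell\subseteq\langle[\ast,\ast,0]\rangle$, and we add $f_0\leftarrow e$.
4. From now on $\Gamma_i\subseteq\langle[\ast,1,0],[0,2,0]\rangle$. If the tail is not 2-flat, Lemma 5(3) makes H2 or H4 available. Otherwise, since (E1) fails, $\Gamma_i$ contains $[3,0,0]$ or $[2,1,0]$. So it allows a program of H5.
5. If $[0,2,0]\in\Gamma_i$, use H5 with constraints. If the tail is not 1-flat, Lemma 5(3) makes H2 or H5 available.
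6. In the remaining case, $\Gamma_i\subseteq\mathrm{DH}$ and the tail is 1-flat. Since (E2) fails, $[2,1,0]\in\Gamma_i$. Since (E3) fails, the tail is not antitone. Use H3 and Lemma 5(2). ∎

*Proof of Theorem 1.* (Hardness) We show by downward induction that position $i$ expresses $K_i$ whenever $K_i\ne\mathrm P$. At a non-branching position, take $P_i=\emptyset$. If $K_i=B_i$, use Lemma 7.

Otherwise $K_i=\Box_iK_{i+1}$ and $K_{i+1}\ne\mathrm P$. Note that $\Theta_k^P$ and $\Delta_k^P$ contain both $\Sigma_{k-1}^P$ and $\Pi_{k-1}^P$. By the quantifier characterization of the PH (Stockmeyer 1976), every $L\in K_i$ therefore has the form
$$(w,u)\in L\iff\Box_iv:\ (w,u,v)\in L',$$
where $L'\in K_{i+1}$ and $v$ has polynomial length. Take $P_i=G(Y)$, with one variable for each bit of $v$. Apply the induction hypothesis with input variables $X\cup Y$, recording $|X|$ in $w$.

Taking $i=1$ and $X=\emptyset$ reduces every language in $K_1$ to $\mathrm{Coherence}(\sigma)$. ∎

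## 4 Fragments of ASP(Q)

In this section we apply the classification to three families of fragments.

### 4.1 Unbounded Prefixes

For a type $\tau$, let $\rho(\tau)\in\{0,1,2\}$ count how many of the following hold: its class is full; its mode is not plain.

**Theorem 2.** *Fix a finite set $\mathcal S$ of types and a class $\Gamma_C$ of normal arities. Consider coherence of propositional programs with any number of quantified components of types in $\mathcal S$, and with the arities of $C$ in $\Gamma_C$.*

1. *The problem is in P if $\mathcal S$ has no branching type, or if $\Gamma_C$ and the classes of all existential types in $\mathcal S$ are empty.*
2. *It is PSPACE-complete if $\mathcal S$ has both an existential and a universal branching type.*
3. *Otherwise, let $k=1+\max\rho(\tau)$ over the branching types $\tau\in\mathcal S$. The problem is $\Sigma_k^P$-complete if these types are existential, and $\Pi_k^P$-complete if they are universal.*

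*Proof.* (Membership) In case 1, either all moves are forced or $\exists$ can never be stuck.

By Lemma 1, recognizing a move of type $\tau$ is in $\Pi_{\rho(\tau)}^P$: one checks that it is an answer set and, unless $\tau$ is plain, that no cheaper answer set exists. So the game can always be evaluated in polynomial space. In case 3 only one player has choices. That player wins iff there is a legal play that the player wins, which is a $\Sigma_k^P$ condition.

(Hardness) In case 2, take a QBF $Q_1x_1\cdots Q_nx_n\,(c_1\wedge\dots\wedge c_r)$ with a 3-CNF matrix. For each $j$, use $G(\{x_j\})$ at a branching type with quantifier $Q_j$. Append two existential branching components. The first has the rules $ok_s\vee\bar\lambda$, or the rules $ok_s\leftarrow\mathit{not}\ \bar\lambda$, for $\lambda\in c_s$. Its unique move makes $ok_s$ true iff $c_s$ holds. The second consists of the facts $ok_s$. With $C=\emptyset$, the program is coherent iff the QBF is true.

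In case 3, let $\tau$ attain the maximum. Take three positions of type $\tau$, followed, if $\tau$ is universal, by an existential position with a nonempty class. This profile is not degenerate. Position 3 is allied with position 2 and allows facts, so the tail of position 2 is neither flat nor antitone. Hence $\Box_1B_2$ is $\Sigma_k^P$ or $\Pi_k^P$, as appropriate. Since $K_1\ge\Box_1B_2$, Theorem 1 gives hardness. ∎

### 4.2 Normal and Disjunctive Subprograms

Suppose $C$ ranges over all stratified normal programs, and each of $P_1,\dots,P_n$ ranges over all normal programs ($\delta_i=0$) or all disjunctive programs ($\delta_i=1$). Split the prefix into maximal blocks of equal quantifiers, numbered $1,2,\dots$ from the left. Let $\beta_i$ be the number of the block containing $i$. Put $\varepsilon_i=1$ if position $i$ allows weak constraints and is not the first of its block, and $\varepsilon_i=0$ otherwise.

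**Corollary 1.** *In this setting, let $k=\max_{i\le n}(\beta_i+\delta_i+\varepsilon_i)$. If position 1 allows weak constraints and $k=1+\delta_1$, coherence is $\Theta_{k+1}^P$-complete when $\mu_1$ is unit, and $\Delta_{k+1}^P$-complete when $\mu_1$ is weighted. Otherwise, it is $\Sigma_k^P$-complete if $\Box_1=\exists$, and $\Pi_k^P$-complete if $\Box_1=\forall$.*

*Proof.* Because $C$ is unrestricted, the profile is not degenerate and no tail is flat or antitone. So $B_i$ is given by (B1) if $i$ allows weak constraints, and is $\Sigma^P_{1+\delta_i}$ or $\Pi^P_{1+\delta_i}$ otherwise. The operators $\exists$ and $\forall$ are monotone on both chains, so (1) unfolds to
$$K_1=\max_{i\le n}\ \Box_1\cdots\Box_{i-1}B_i .$$
If $i$ is plain, its term has level $\beta_i+\delta_i$. If $i>1$ is not plain, then $\Box_{i-1}B_i$ has level $2+\delta_i$. The term then has level $\beta_{i-1}+1+\delta_i=\beta_i+\delta_i+\varepsilon_i$. If position 1 is not plain, its term is $\Theta^P_{2+\delta_1}$ or $\Delta^P_{2+\delta_1}$, and this is the maximum iff $k=1+\delta_1$. ∎

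For $n\ge2$ alternating quantifiers, this gives level $n$ for normal subprograms and level $n+1$ for disjunctive ones, wherever weak constraints are allowed.

Corollary 1 also holds if old atoms are forbidden in rule heads, as assumed by Mazzotta et al. (2024). Indeed, an unrestricted $C$ can evaluate any formula, or its negation, using only new atoms in heads. The reductions then need only the programs $G$ and $S$, whose heads are new.

### 4.3 Disjunctive Facts

**Corollary 2.** *Let all subprograms consist of facts and rules $a\vee b$, without weak constraints, and let $C=\emptyset$. For $n$ alternating quantifiers ending in $\exists$, coherence is in P if $n\le2$. If $n\geq3$, it is $\Sigma_{n-2}^P$-complete for odd $n$ and $\Pi_{n-2}^P$-complete for even $n$. For arbitrary prefixes of unbounded length it is PSPACE-complete.*

*Proof.* The last two positions satisfy (E1). Every earlier position has an allied position that allows facts, so (B4) applies to it. Thus $K_{n-2}=\Sigma_1^P$, and each earlier quantifier adds one level. The last claim follows from Theorem 2. ∎

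## 5 Related Work and Discussion

We now compare the classification with the closest earlier results.

**The classification vs earlier results on ASP(Q).** The bounded-prefix theorem of Amendola et al. (2019, Theorem 3) is the case of Corollary 1 with plain normal subprograms. Their PSPACE theorem is a case of Theorem 2. Mazzotta et al. (2024) introduced weak constraints in normal subprograms. They proved membership in level $n+1$, hardness for level $n$, and completeness in special cases. Cuteri et al. (2026) proved completeness for level 2 when $n=2$, and gave a game description of that case. Corollary 1 gives the exact class for every prefix and every placement of disjunction and weak constraints, and Theorem 1 adds all arity restrictions. These two papers also study optimal quantified answer sets under global weak constraints, which we do not consider.

**ASP(Q) vs ASP.** For plain programs $\exists P:\emptyset$, Theorem 1 is the trichotomy of Truszczynski (2011, Theorem 2) for the existence of answer sets. The arity classes come from that paper, and encodings H2 and H4–H6 adapt its reductions. Encoding H1 is a version of the standard reduction for normal programs (Marek and Truszczynski 1991). Saturation is due to Eiter and Gottlob (1995). The $\Theta$ and $\Delta$ classes for reasoning with a single program with weak constraints were identified by Buccafurri et al. (2000).

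What is new here is the interaction between components. Example 2 shows that the same class can contribute different levels depending on its tail. Lemmas 2 and 3 bound what antitone and flat tails can test, and Lemma 5 shows that every other tail supplies the tests needed for hardness.

**ASP(Q) vs QBF.** Hemaspaandra (2004) proved dichotomy theorems for quantified Boolean constraints with bounded alternation. In that setting one constraint language governs the matrix, and the quantifiers range over all assignments. QBFs with a 2-CNF matrix are tractable for all prefixes (Aspvall et al. 1979). Corollary 2 shows that quantifying over minimal models of two-atom disjunctions already gives PSPACE-completeness.

**Further related work.** Reasoning with minimal models of one restricted formula was studied by Cadoli and Lenzerini (1994), including Krom and dual Horn formulas, and by Durand et al. (2012). Lemma 4 and encoding H3 belong to this line of work. The choice of one reason for each required atom in Lemma 4 follows the method of Boros et al. (1998) for extending a small set to a minimal hitting set.

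## 6 Conclusions

We have determined the complexity of coherence for every fragment of propositional ASP(Q) defined by a prefix, downward closed arity classes and optimization modes. The answer is the recursion (1), apart from one explicitly described tractable family. It also gives a classification for unbounded prefixes over finitely many types.

Two questions remain. The first is to refine the polynomial cases into classes below P. The second is to classify restricted arities when old atoms may not occur in later heads. Corollary 1 holds under that convention, but several tests in Lemma 5 use such atoms, and the boundary changes for some small classes.
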